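# Deep Network Approximation Beyond Bases and Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit a classical family of function spaces on which deep ReLU networks are Kolmogorov-optimal while no Riesz basis and no stable frame expansion is. The spaces are those of the Cowling–Price uncertainty principle, defined by a weighted $L^p$-bound on a function and a weighted $L^q$-bound on its Fourier transform. For all $p,q\in[1,2)$ and all power weights, we determine the metric entropy exponent of the unit ball and show that networks with bounded weights and polylogarithmic depth attain it. We also determine the best rate that any dictionary attains with stable coefficients. The two exponents separate at an explicit threshold. For functions on $\mathbb R^d$, $d\ge3$, with one absolute moment in time and one in frequency, networks achieve the rate $\frac14+\frac1{2d}$, whereas the best frame achieves $\frac1d$. At the endpoint of the scale of weights, networks remain optimal and every dictionary, stable or not, has effective rate zero.

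## I. Introduction

Kolmogorov–Donoho theory compares approximation methods by the number of bits they need to describe every member of a function class to a given accuracy [2], [3]. Bölcskei, Grohs, Kutyniok, and Petersen [4] brought neural networks into this framework. Elbrächter, Perekrestenko, Grohs, and Bölcskei [1] then showed that deep ReLU networks are optimal on unit balls of Besov and modulation spaces, and asked which classes are optimally representable by networks. Their tool, the transference principle, emulates an optimal dictionary term by term. It can therefore show that networks match classical methods, but not that they do better.

Several advantages of networks are known. Very deep networks double the classical rates on smoothness classes [5], [6], but this gain disappears when bits are counted. Mao and Xu [7] conclude from the standard examples that networks do not improve on classical orders of approximation in terms of bits. Networks also beat particular methods, such as free-knot splines on self-similar functions [8] and wavelet estimators on compositions [9]. Closest to our work, Elbrächter and Petersen [10] construct function classes on which compositional approximation has strictly better rates than dictionaries under polynomial-depth search.

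The purpose of this paper is to establish such a gap on the unit ball of a classical Banach space, and to compute it exactly. We consider the spaces underlying the uncertainty principles of Cowling and Price [11], which were related to modulation spaces in [12], [13]. The simplest instance is the class of functions with

$$\int_{\mathbb R^d}(1+|x|)\,|f(x)|\,dx\le1,\qquad \int_{\mathbb R^d}(1+|\xi|)\,|\hat f(\xi)|\,d\xi\le1. \tag{1}$$

The second condition is essentially Barron's [14], and the first is its mirror image. This class is convex, and its definition mentions neither networks nor composition. We show that networks with $M$ weights approximate it in $L^2(\mathbb R^d)$ with error $M^{-1/4-1/(2d)+o(1)}$, which is optimal. In contrast, no Riesz basis has a best $M$-term rate above $1/d$. To our knowledge, the entropy exponents are new as well.

The optimal networks form a short sum of localized kernels and sinusoids and then apply one scalar nonlinearity. The sum itself may be a poor $L^2$-approximation, but the bulk of its error is uniformly small, and thresholding removes it. The obstruction for dictionaries comes from quasiperiodic combs, which are concentrated in both time and frequency.

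One case remains open. For power weights, our lower bounds require a bound on the degree of coefficient growth, on the degree of the search polynomial, or on the supports of the dictionary elements. We do not exclude that a dictionary with both very deep polynomial search and very unstable coefficients is optimal. At the endpoint of the scale no such restriction is needed.

*Outline of the paper.* Section II introduces the classes and states the main result. Section III constructs the networks, and Section IV proves their optimality. Section V constructs the best frame. Section VI contains the impossibility results for dictionaries. The Appendix records two auxiliary facts on networks.

*Notation.* We write $|x|$ for the maximum norm, $Q_R=[-R,R]^d$, and $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$. For a sequence $u$ on $\mathbb Z^d$, we let $\hat u(\zeta)=\sum_n u(n)e^{-2\pi i\langle n,\zeta\rangle}$, with norms taken over $[0,1]^d$. The exponent conjugate to $q$ is $q'$. Constants $c,C$ and those implied by $\lesssim$ may depend on the parameters of the class, but not on the function or the accuracy.

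## II. Setup and main result

We use the networks of [1, Def. II.1], with activation $\rho(y)=\max\{0,y\}$, number of nonzero weights $\mathcal M(\Phi)$, depth $\mathcal L(\Phi)$, and weight magnitude $\mathcal B(\Phi)$. For compact $\mathcal C\subseteq L^2(\mathbb R^d)$, we recall three exponents from [1].

- The optimal exponent $\gamma^*(\mathcal C)$ is the supremal $\gamma$ such that $\mathcal C$ can be encoded to within error $\varepsilon$ with $\mathcal O(\varepsilon^{-1/\gamma})$ bits.
- The rate $\gamma^{*,\rm eff}_{\mathcal N}(\mathcal C)$ is the supremal $\gamma$ such that, for some polynomial $\pi$, networks with $\mathcal M\le M$, $\mathcal L\le\pi(\log M)$, and $\mathcal B\le\pi(M)$ achieve uniform error $\mathcal O(M^{-\gamma})$.
- The rate $\gamma^{*,\rm eff}(\mathcal C,\mathcal D)$ of a dictionary $\mathcal D=(\varphi_i)_{i\in\mathbb N}$ is defined in the same way, using $M$-term sums with indices and coefficients bounded by $\pi(M)$.

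Dictionaries and coefficients may be complex. We refine the last notion by recording how much cancellation an expansion uses.

**Definition II.1.** Let $\|\varphi_i\|_2\le1$ for all $i$, and let $a\ge0$. We denote by $\gamma_a(\mathcal C,\mathcal D)$ the supremal $\gamma$ for which there are a constant $C$ and a polynomial $\pi$ with the following property. For all $f\in\mathcal C$ and $M\in\mathbb N$, there exist $I\subseteq\{1,\dots,\pi(M)\}$ with $|I|\le M$ and coefficients $(c_i)_{i\in I}$ such that

$$\Big\|f-\sum_{i\in I}c_i\varphi_i\Big\|_2\le CM^{-\gamma},\qquad \|c\|_{\ell^2}\le CM^a\|f\|_2 .$$

We call $\gamma_0(\mathcal C,\mathcal D)$ the *stable rate*.

The coefficient condition with $a=0$ holds for every selection of terms from a frame expansion. It also holds for every approximant in a Riesz basis with error at most $\|f\|_2$. Such approximants in a normalized Schauder basis satisfy it with $a=1/2$.

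We use the weights

$$w_s(r)=(1+r)^s\quad(s>0),\qquad w_0(r)=\exp\sqrt{\ln(1+r)},$$

and put $w_s(x)=w_s(|x|)$. The endpoint weight is taken unbounded to retain compactness. Each $w_s$ is nondecreasing and satisfies $r^s\le w_s(r)=r^{s+o(1)}$ as $r\to\infty$. Both $w_s(r+r')$ and $w_s(rr')$ are at most $w_s(r)w_s(r')$.

Throughout, we fix $d\in\mathbb N$, $p,q\in[1,2)$, and $s,t\ge0$, and let

$$\mathcal C=\{f\in L^2(\mathbb R^d)\ \text{real-valued}:\ \|w_sf\|_p\le1,\ \|w_t\hat f\|_q\le1\}.$$

Set

$$\alpha=\tfrac1p-\tfrac12,\quad \beta=\tfrac1q-\tfrac12,\quad \sigma=\tfrac sd,\quad \tau=\tfrac td,\quad \Lambda=\sigma+\tau+\alpha+\beta,$$

$$\gamma_{\rm net}=\frac{(\sigma+\alpha)(\tau+\beta)}{\Lambda},\qquad \gamma_{\rm comb}=\frac{2\sigma\tau+\sigma\beta+\tau\alpha}{\Lambda}.$$

**Theorem II.2.** *The class $\mathcal C$ is compact, and the following hold.*

1. *Networks are optimal: $\gamma^{*,\rm eff}_{\mathcal N}(\mathcal C)=\gamma^*(\mathcal C)=\gamma_{\rm net}$.*
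2. *Every dictionary in the unit ball of $L^2(\mathbb R^d)$ satisfies $\gamma_a(\mathcal C,\mathcal D)\le(1+2a)\gamma_{\rm comb}$ for all $a\ge0$. For Bessel sequences, and hence for frames, this holds without any restriction on the search depth. In particular, the unconstrained best $M$-term rate in every Riesz basis is at most $\gamma_{\rm comb}$.*
3. *If $s,t>0$, then $\max_{\mathcal D}\gamma_0(\mathcal C,\mathcal D)=\min\{\gamma_{\rm net},\gamma_{\rm comb}\}$, and a Parseval frame attains the maximum.*
4. *If $s=0$, then $\gamma^{*,\rm eff}(\mathcal C,\mathcal D)=0$ for every dictionary $\mathcal D$.*

Note that $\gamma_{\rm net}-\gamma_{\rm comb}=(\alpha\beta-\sigma\tau)/\Lambda$. Networks therefore beat every stable dictionary exactly when

$$st<d^2\Big(\frac1p-\frac12\Big)\Big(\frac1q-\frac12\Big).$$

For the class (1), we have $\gamma_{\rm net}=\frac14+\frac1{2d}$ and $\gamma_{\rm comb}=\frac1d$.

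We next collect three elementary facts. The first is Stechkin's inequality: deleting the $n$ largest entries of a sequence $u$ leaves $\ell^2$-norm at most $n^{-\alpha}\|u\|_p$. The same holds with $(\beta,q)$ in place of $(\alpha,p)$.

**Lemma II.3.** *Every $f\in\mathcal C$ satisfies $\|f\|_2\le1$ and*

$$\|f\|_{L^2(Q_R^c)}\le w_s(R)^{-\beta/(\alpha+\beta)},\qquad \|\hat f\|_{L^2(Q_R^c)}\le w_t(R)^{-\alpha/(\alpha+\beta)} .$$

*Moreover, $\mathcal C$ is compact.*

*Proof.* By the Hausdorff–Young inequality, $\|f\|_{q'}\le1$. Apply

$$\|g\|_2\le\|g\|_p^{\beta/(\alpha+\beta)}\|g\|_{q'}^{\alpha/(\alpha+\beta)} \tag{2}$$

to $f$ and to its restriction to $Q_R^c$. The bound on $\hat f$ is symmetric. Uniform decay of both tails gives relative compactness [20], and $\mathcal C$ is closed by Fatou's lemma. ∎

**Lemma II.4.** *Let $\psi$ be a Schwartz function, $Y\ge1$, $\psi_Y=Y^d\psi(Y\cdot)$, and $f\in\mathcal C$. The samples $u(n)=(4Y)^{-d/2}(f*\psi_Y)(\tfrac n{4Y})$ satisfy*

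$$\Big(\sum_{n\in\mathbb Z^d} w_s(\tfrac n{4Y})^p|u(n)|^p\Big)^{1/p}\le C_\psi Y^{d\alpha}.$$

*Proof.* Let $K=w_s|\psi|$. Since $w_s(x)\le w_s(y)w_s(Y(x-y))$, Hölder's inequality gives

$$w_s(x)^p|(f*\psi_Y)(x)|^p\le\|K\|_1^{p-1}\int w_s(y)^p|f(y)|^p\,Y^dK(Y(x-y))\,dy .$$

Sum over $x=n/(4Y)$ and use $\sup_z\sum_nK(n/4-z)<\infty$. ∎

We fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $Q_1$ and vanishes outside $Q_2$.

## III. Approximation with deep neural networks

For $\varepsilon\in(0,1/2)$, put

$$T=\varepsilon^{-1/(\sigma+\alpha)},\qquad W=\varepsilon^{-1/(\tau+\beta)},\qquad\text{so that}\quad TW=\varepsilon^{-1/\gamma_{\rm net}}. \tag{3}$$

Up to error of order $\varepsilon$, a member of $\mathcal C$ occupies a set of measure of order $T$ in time and of order $W$ in frequency. These sets depend on the function and may be highly fragmented. We show that about $TW$ weights nevertheless suffice, because the network need not store either set.

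We combine two known devices. One is random sampling of Fourier integrals, as used by Barron [14]. The other is the shrinkage property of soft thresholding, due to Donoho [16]. A Boolean analogue of this combination appears in [15]. The soft threshold $S_\lambda(y)=\rho(y-\lambda)-\rho(-y-\lambda)$ is a network with two neurons.

**Lemma III.1.** *If $G=f+e_1+e_2$ on a set $Q$, with all functions real-valued and $|e_1|\le\lambda$, then*

$$\|S_\lambda\circ G-f\|_{L^2(Q)}\le\|\min\{2\lambda,|f|\}\|_{L^2(Q)}+\|e_2\|_{L^2(Q)} .$$

*Proof.* The value $S_\lambda(f+e_1)$ lies between $0$ and $f$, and within $2\lambda$ of $f$. Moreover, $S_\lambda$ is $1$-Lipschitz. ∎

**Lemma III.2.** *Let $h$ be real-valued with $\operatorname{supp}\hat h\subseteq Q_R$ and $A:=\|\hat h\|_1\le\varepsilon\sqrt W$. Let $Q=Q_{R+1}$ and $n\ge2TW\ln(8W|Q|)$. There is a sum*

$$h_n(x)=\frac An\sum_{j=1}^n\cos(2\pi\langle\xi_j,x\rangle+b_j),\qquad \xi_j\in Q_R,\ |b_j|\le\pi,$$

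*such that $h_n-h=e_1+e_2$ with $|e_1|\le\varepsilon/\sqrt T$ and $\|e_2\|_{L^2(Q)}\le\varepsilon$.*

*Proof.* We may assume $A>0$. Draw the $\xi_j$ independently with density $|\hat h|/A$, and let $b_j=\arg\hat h(\xi_j)$. Then $\mathbb E h_n(x)=h(x)$, and Hoeffding's inequality gives

$$\mathbb P\big(|h_n(x)-h(x)|>\varepsilon/\sqrt T\big)\le2e^{-n/(2TW)} .$$

Let $e_2$ equal $h_n-h$ where this threshold is exceeded, and zero elsewhere. As $|e_2|\le2A$, we get $\mathbb E\|e_2\|_{L^2(Q)}^2\le8A^2|Q|e^{-n/(2TW)}\le\varepsilon^2$. ∎

**Theorem III.3.** *For all $f\in\mathcal C$ and $\varepsilon\in(0,1/2)$, there is a network $\Phi$ with $\|f-\Phi\|_2\le C\varepsilon$ and*

$$\mathcal M(\Phi)\le C\varepsilon^{-1/\gamma_{\rm net}}\log^C(1/\varepsilon),\qquad \mathcal L(\Phi)\le C\log^C(1/\varepsilon),\qquad \mathcal B(\Phi)\le1 .$$

*It vanishes outside $Q_{R+1}$, where $R=\exp(C_0\ln^2(1/\varepsilon))$ for a constant $C_0$.*

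*Proof.* Let $X=T^{1/d}$, $Y=W^{1/d}$, $\lambda=\varepsilon/\sqrt T$, and $Q=Q_{R+1}$. Choose $C_0$ so large that both tails in Lemma II.3 are at most $\varepsilon$, that $w_s(R)\ge W^\alpha/\varepsilon$, and that $R\ge\max\{T,W,1/\varepsilon\}$. Write $f=f_{\rm lo}+f_{\rm hi}$ with $\hat f_{\rm lo}=\chi(\cdot/Y)\hat f$.

*Step 1: Low frequencies.* The sampling theorem gives the orthonormal expansion

$$f_{\rm lo}(x)=\sum_{n\in\mathbb Z^d}u(n)\,(4Y)^{d/2}\prod_{l=1}^d\operatorname{sinc}(4Yx_l-n_l),$$

where $u$ is as in Lemma II.4 with $\hat\psi=\chi$. Keep all terms with $|n|\le4XY$, and the $\lceil TW\rceil$ largest terms with $4XY<|n|\le4RY$. The resulting sum $g$ has $\mathcal O(TW)$ terms. By Lemma II.4 and Stechkin's inequality,

$$\|f_{\rm lo}-g\|_2\lesssim(TW)^{-\alpha}W^\alpha T^{-\sigma}+W^\alpha/w_s(R)\le2\varepsilon .$$

*Step 2: High frequencies.* We have $\|\hat f_{\rm hi}\|_q\le W^{-\tau}=\varepsilon W^\beta$. Let $\mu=\varepsilon/\sqrt W$, and let $\hat h$ be the restriction of $\hat f_{\rm hi}$ to $\{\xi\in Q_R:|\hat f_{\rm hi}(\xi)|>\mu\}$. This set is symmetric, so $h$ is real-valued. Using $\beta q=1-q/2$, we obtain

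$$\|\hat h\|_1\le\mu^{1-q}\|\hat f_{\rm hi}\|_q^q\le\varepsilon\sqrt W,\qquad \|f_{\rm hi}-h\|_2^2\le\mu^{2-q}\|\hat f_{\rm hi}\|_q^q+\varepsilon^2\le2\varepsilon^2 .$$

Lemma III.2 supplies a sum $h_n$ with $\mathcal O(TW\log R)$ terms.

*Step 3: Realization by a network.* Viète's formula yields

$$\Big|\operatorname{sinc}(y)-\prod_{j=1}^J\cos(\pi y/2^j)\Big|\le|\operatorname{sinc}(y/2^J)-1|\le2y^24^{-J}.$$

On $Q$, the arguments and coefficients in $g+h_n$ are at most $R^C$, as is the number of terms. Hence each term can be replaced by a multiple of a product of $\mathcal O(\log R)$ cosines, with error below any fixed negative power of $R$.

Apply Lemma A.1 to each product, with $Z$ a sufficiently large fixed power of $R$, and add the resulting networks [1, Lemmas II.4, A.8]. This gives a network $G$ that obeys the asserted size bounds and satisfies

$$\|G-g-h_n\|_{L^2(Q)}\le\varepsilon,\qquad \|G\|_{L^\infty(Q)}\le Z .$$

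*Step 4: Thresholding.* By Steps 1–3, $G=f+e_1+e_2$ on $Q$, with $|e_1|\le\lambda$ and $\|e_2\|_{L^2(Q)}\lesssim\varepsilon$. Furthermore,

$$\int\min\{2\lambda,|f|\}^2\le4\lambda^2|Q_X|+(2\lambda)^{2-p}\int_{Q_X^c}|f|^p\lesssim\varepsilon^2+\varepsilon^{2-p}T^{-(\alpha+\sigma)p}=2\varepsilon^2 .$$

Lemma III.1 gives $\|S_\lambda\circ G-f\|_{L^2(Q)}\lesssim\varepsilon$. Finally, set

$$\Theta(x)=Z\rho\Big(1-\sum_{l=1}^d\rho(|x_l|-R)\Big),\qquad \Phi=\max\{-\Theta,\min\{S_\lambda\circ G,\Theta\}\}.$$

Then $\Phi=S_\lambda\circ G$ on $Q_R$, $\Phi=0$ outside $Q$, and $|\Phi|\le|S_\lambda\circ G|$ everywhere. Consequently,

$$\|\Phi-f\|_2\le\|S_\lambda\circ G-f\|_{L^2(Q)}+2\|f\|_{L^2(Q_R^c)}\lesssim\varepsilon .$$

Maxima and minima are networks of constant size. The constants $R$ and $Z$ are realized with weights bounded by $1$ in $\mathcal O(\log R)$ layers [1, Cor. A.2]. The size bounds are therefore preserved. ∎

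## IV. Metric entropy and optimality of networks

We prove the converse by embedding a hypercube, following [3]. The same embedding will carry the combs of Section VI.

Fix a real-valued $\phi\in C_c^\infty((0,1)^d)$ with $\|\phi\|_2=1$. For $m\in\mathbb N$ and $Y\ge1$, define the isometry

$$E_{m,Y}:\ell^2(\{0,\dots,m-1\}^d)\to L^2(\mathbb R^d),\qquad E_{m,Y}u=Y^{d/2}\sum_zu(z)\,\phi(Y\cdot-z).$$

**Lemma IV.1.** *The function $F=E_{m,Y}u$ is supported in $Q_{m/Y}$ and satisfies*

$$\|w_sF\|_p\lesssim w_s(m/Y)\,Y^{-d\alpha}\|u\|_p,\qquad \|w_t\hat F\|_q\lesssim w_t(Y)\,Y^{d\beta}\|\hat u\|_q .$$

*Proof.* The first bound holds because the summands have disjoint supports. For the second, $\hat F(Y\zeta)=Y^{-d/2}\hat\phi(\zeta)\hat u(\zeta)$. Change variables, use $w_t(Y\zeta)\le w_t(Y)w_t(\zeta)$, and sum over unit cubes. The sum converges because $\hat u$ is periodic and $w_t\hat\phi$ decays rapidly. ∎

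*Proof of Theorem II.2, part 1.* Theorem III.3 gives $\gamma^{*,\rm eff}_{\mathcal N}(\mathcal C)\ge\gamma_{\rm net}$. Its networks vanish outside $Q_{R+1}$. By Lemma A.2 with $\delta=\varepsilon|Q_{R+1}|^{-1/2}$, they can be encoded to within $L^2$-error $\varepsilon$ with $\varepsilon^{-1/\gamma_{\rm net}-o(1)}$ bits. Hence $\gamma^*(\mathcal C)\ge\gamma_{\rm net}$.

Conversely, take $T,W$ from (3), and let $X=T^{1/d}$, $Y=W^{1/d}$, and $m=\lceil XY\rceil$. Every $u$ with entries $\pm m^{-d/2}$ has $\|u\|_p=m^{d\alpha}$ and $\|\hat u\|_q\le\|\hat u\|_2=1$. Both bounds in Lemma IV.1 are then at most $\varepsilon^{-1-o(1)}$. Thus, for fixed $\eta>0$ and small $\varepsilon$, all functions $\varepsilon^{1+\eta}E_{m,Y}u$ belong to $\mathcal C$.

By the Gilbert–Varshamov bound, there are $2^{cTW}$ sign patterns any two of which differ in at least a quarter of their entries. So $\mathcal C$ contains $2^{cTW}$ functions supported in $Q_{2X}$ at mutual distance at least $\varepsilon^{1+\eta}$. Letting $\eta\to0$ gives $\gamma^*(\mathcal C)\le\gamma_{\rm net}$.

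As the domain is unbounded, we verify the bound for networks directly. Suppose they achieve an effective rate $\gamma>(1+\eta)\gamma_{\rm net}$. Then $M=\mathcal O(\varepsilon^{-(1+\eta)/\gamma})$ weights suffice for error $\varepsilon^{1+\eta}/5$. By Lemma A.2, the networks in question have an $\varepsilon^{1+\eta}/5$-net in $L^2(Q_{2X})$ of cardinality $2^{M^{1+o(1)}}$. This is smaller than $2^{cTW}$, a contradiction. ∎

## V. Approximation with frames

We divide the time-frequency plane into dyadic blocks and offer two bases on each block, one localized in time and one in frequency. Section VI will show that no stable dictionary does better.

**Theorem V.1.** *Let $s,t>0$ and $\bar\gamma=\min\{\gamma_{\rm net},\gamma_{\rm comb}\}$. There is a Parseval frame $\mathcal D$ with $\gamma_0(\mathcal C,\mathcal D)\ge\bar\gamma$.*

*Proof. Step 1: The frame.* Define $\hat\psi_0=\sin(\frac\pi2\chi)$ and

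$$\hat\psi_j(\xi)=\sin\big(\tfrac\pi2\chi(2^{-j}\xi)\big)\cos\big(\tfrac\pi2\chi(2^{1-j}\xi)\big),\qquad j\ge1 .$$

The squares telescope to $\sum_j\hat\psi_j^2=1$. Each $\hat\psi_j$ is supported in $Q_{2^{j+1}}$ and, for $j\ge1$, vanishes on $Q_{2^{j-1}}$. With $h_j=2^{-j-2}$, put $u_j(n)=h_j^{d/2}(f*\psi_j)(h_jn)$. By the sampling theorem, $V:f\mapsto(u_j)_{j\ge0}$ is an isometry.

For each $j$, partition $\mathbb Z^d$ into blocks as follows. A block of type $(i,j)$ is a discrete cube of side $m=2^{i+j+1}$. Those with $i=0$ tile $[-2m,2m)^d$, and those with $i\ge1$ tile $[-2m,2m)^d\setminus[-m,m)^d$. There are at most $4^d$ blocks of each type.

Let $\mathcal D$ consist of the functions $2^{-1/2}V^*e$, where $e$ runs through the standard basis and the discrete Fourier basis of every block. Order them by increasing $i+j$. This is a Parseval frame.

*Step 2: Estimates on a block.* Let $f\in\mathcal C$ and $\varepsilon\in(0,1/2)$. For a block $b$ of type $(i,j)$, set $U=2^{id}$ and $Z=2^{jd}$, and define $T_b,W_b$ by

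$$U^\sigma T_b^\alpha=Z^\tau W_b^\beta=\varepsilon^{-1}. \tag{4}$$

Let $u_b$ be the restriction of $u_j$ to $b$, and let $v_b$ be its unitary discrete Fourier transform. Lemma II.4 gives

$$\|u_b\|_p\lesssim U^{-\sigma}Z^\alpha=\varepsilon(ZT_b)^\alpha. \tag{5}$$

On $Q_{1/2}$ we have $\hat u_j(\zeta)=h_j^{-d/2}(\hat f\hat\psi_j)(\zeta/h_j)$. Therefore $\|u_j\|_{q'}\le\|\hat u_j\|_q\lesssim Z^{-\tau-\beta}$, and (2) yields

$$\|u_b\|_2\lesssim(U^{-\sigma\beta}Z^{-\tau\alpha})^{1/(\alpha+\beta)}=\varepsilon(T_bW_b)^{\alpha\beta/(\alpha+\beta)}. \tag{6}$$

Next, $v_b(k)=m^{-d/2}(\hat u_j*\widehat{1_b})(k/m)$. The Dirichlet kernel $\widehat{1_b}$ satisfies

$$\|\widehat{1_b}\|_1\lesssim\log^dm,\qquad \sup_\zeta\sum_{k\in\{0,\dots,m-1\}^d}|\widehat{1_b}(k/m-\zeta)|\lesssim m^d\log^dm .$$

Hölder's inequality, applied as in Lemma II.4, gives

$$\|v_b\|_q\lesssim m^{d\beta}\|\hat u_j\|_q\log^dm\lesssim\varepsilon(UW_b)^\beta\log^dm. \tag{7}$$

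*Step 3: Selection of terms.* By (6) and $s,t>0$, the blocks with $i+j>C\log(1/\varepsilon)$ have total energy $\mathcal O(\varepsilon^2)$. We discard them, which leaves $\mathcal O(\log^2(1/\varepsilon))$ blocks. We also discard the blocks with $T_bW_b<1$, each of which has norm $\mathcal O(\varepsilon)$.

For each remaining block, let $\nu=\min\{UZ,ZT_b,UW_b\}$. By (5), (7), and Stechkin's inequality, $\mathcal O(1+\nu)$ terms from one of its two bases give error $\mathcal O(\varepsilon\log^d(1/\varepsilon))$. To bound $\nu$, we use (4) to write

$$\begin{aligned}\varepsilon^{-\Lambda}&=(U^\sigma T_b^\alpha)^{\tau+\beta}(Z^\tau W_b^\beta)^{\sigma+\alpha}\\&=(ZT_b)^{\alpha(\tau+\beta)}(UW_b)^{\beta(\sigma+\alpha)}(UZ)^{\sigma\tau-\alpha\beta}\\&=(ZT_b)^{\tau(\sigma+\alpha)}(UW_b)^{\sigma(\tau+\beta)}(T_bW_b)^{\alpha\beta-\sigma\tau}.\end{aligned}$$

If $\sigma\tau\ge\alpha\beta$, the second line is at least $\nu^{\Lambda\gamma_{\rm net}}$. Otherwise, the third line is at least $\nu^{\Lambda\gamma_{\rm comb}}$. In both cases $\nu\le\varepsilon^{-1/\bar\gamma}$.

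Now apply $V^*$ to the retained terms. Since $V^*V$ is the identity and $\|V^*\|=1$, we obtain an approximant with $\varepsilon^{-1/\bar\gamma-o(1)}$ terms and error at most $\varepsilon^{1-o(1)}$. Its indices are at most $\varepsilon^{-C}$, and its coefficients have $\ell^2$-norm at most $\sqrt2\|f\|_2$. ∎

## VI. Impossibility results for dictionaries

Periodic combs are the extremal signals of the discrete uncertainty principle [17], but they are so few that a dictionary can list them all. We use Bohr sets [18] of large fixed rank instead. They are almost as concentrated in time and frequency, and we show that they escape every list of polynomial size.

**Lemma VI.1.** *Let $A\ge1$ and $\eta\in(0,1)$. There is an $r\in\mathbb N$ such that the following holds for all sufficiently large primes $P$. Let $G=\{0,\dots,P-1\}^d$ and $k=P^{d/2}$, and let $\mathcal V$ be a family of at most $k^A$ vectors in the unit ball of $\ell^2(G)$. Then some $B\subseteq G$ satisfies*

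$$\frac k2\le|B|\le2^{r+1}k,\qquad \|\widehat{1_B}\|_1\le(C\log P)^{r+d},\qquad \max_{v\in\mathcal V}\sum_{z\in B}|v(z)|\le k^\eta .$$

*Proof.* Choose integers $m\ge2(A+1)/\eta$ and $r\ge\max\{d,2m/\eta\}$. Identify $G$ with $\mathbb F_P^d$. Let $J\subseteq\mathbb F_P$ be an interval of length $\lceil Pk^{-1/r}\rceil$. Its density $\delta$ satisfies $k^{-1/r}\le\delta\le2k^{-1/r}$. Draw $(\theta_l,\omega_l)\in\mathbb F_P^d\times\mathbb F_P$ independently and uniformly, and set

$$B=\{z\in G:\ \langle\theta_l,z\rangle+\omega_l\in J\ \text{ for }l=1,\dots,r\}.$$

*Size.* The events $H_z=\{\langle\theta_1,z\rangle+\omega_1\in J\}$ are pairwise independent and have probability $\delta$. So $|B|$ has mean $\delta^rk^2\in[k,2^rk]$ and variance at most its mean. By Chebyshev's inequality, the first assertion fails with probability at most $4/k$.

*Fourier norm.* The indicator of $J$ is a combination of characters whose coefficients have absolute sum at most $C\log P$. Hence $1_B$ is such a combination with absolute sum at most $(C\log P)^r$. The transform of a character restricted to $G$ is a translated Dirichlet kernel, of $L^1$-norm at most $(C\log P)^d$. The second assertion therefore always holds.

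*Correlations.* For $z_1,\dots,z_j\in G$, put

$$\mathcal E_j=H_{z_1}\cap\dots\cap H_{z_j},\qquad \mu_j=\max\{\mathbb P(\mathcal E_j),\delta^j\},$$

so that $\mu_0=1$. Fix $z_1,\dots,z_j$ with $j<m$. The functions $1_{H_z}-\delta$ are orthogonal and have squared norm at most $\delta$. By Bessel's inequality,

$$\sum_{z\in G}\big(\mathbb P(\mathcal E_j\cap H_z)-\delta\,\mathbb P(\mathcal E_j)\big)^2\le\delta\mu_j .$$

It follows that $\mathbb P(\mathcal E_j\cap H_z)>2\delta\mu_j$ for at most $(\delta\mu_j)^{-1}\le\delta^{-m}$ points $z$. For all other choices of $z_{j+1}$ we have $\mu_{j+1}\le2\delta\mu_j$, and $\mu_{j+1}\le\mu_j$ holds in any case. For $\|v\|_2\le1$, the Cauchy–Schwarz inequality on each of these two sets gives

$$\sum_{z_{j+1}\in G}|v(z_{j+1})|\,\mu_{j+1}^r\le\mu_j^r\big((2\delta)^rk+\delta^{-m/2}\big)\le\mu_j^r\big(4^r+k^{\eta/4}\big)\le\mu_j^r\,k^{\eta/2}$$

for large $P$. Since $\mathbb P(z_1,\dots,z_m\in B)\le\mu_m^r$, summing over $z_m,\dots,z_1$ in turn yields

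$$\mathbb E\Big(\sum_{z\in B}|v(z)|\Big)^m\le k^{\eta m/2}.$$

By Markov's inequality and a union bound, the third assertion fails with probability at most $k^{A-\eta m/2}\le1/k$. Thus a suitable $B$ exists. ∎

**Proposition VI.2.** *Let $A,\eta,P,k$ be as in Lemma VI.1. Set $y=(2\sigma+\alpha+\beta)/\Lambda$ and $E=E_{P,\,k^{y/d}}$. If $P$ is sufficiently large, then for every family of at most $k^A$ functions $\varphi$ in the unit ball of $L^2(\mathbb R^d)$, there is a unit vector $F$ in the range of $E$ with*

$$k^{-\gamma_{\rm comb}-\eta}F\in\mathcal C\qquad\text{and}\qquad|\langle F,\varphi\rangle|\le2k^{\eta-1/2}\ \text{ for all these }\varphi .$$

*Proof.* Apply Lemma VI.1 to the vectors $E^*\varphi$. Let $u=|B|^{-1/2}1_B$ and $F=Eu$. The correlation bound is immediate. Moreover,

$$\|u\|_p=|B|^\alpha=k^{\alpha+o(1)},\qquad \|\hat u\|_q\le\|\hat u\|_1^{2\beta}\|\hat u\|_2^{1-2\beta}\le k^{-\beta+o(1)}.$$

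As $0<y<2$, Lemma IV.1 gives

$$\|w_sF\|_p\le k^{2\sigma+\alpha-y(\sigma+\alpha)+o(1)},\qquad \|w_t\hat F\|_q\le k^{y(\tau+\beta)-\beta+o(1)}.$$

By the choice of $y$, both exponents equal $\gamma_{\rm comb}+o(1)$. ∎

*Proof of Theorem II.2, parts 2 and 3.* Suppose that a rate $\gamma>(1+2a)\gamma_{\rm comb}$ is achieved in Definition II.1. Choose $\vartheta,\eta>0$ with

$$\vartheta\gamma>\gamma_{\rm comb}+\eta,\qquad \vartheta(1+2a)<1-2\eta .$$

For a large prime $P$, let $k=P^{d/2}$ and $M=\lfloor k^\vartheta\rfloor$. Then $\pi(M)\le k^A$ for a fixed $A$. Apply Proposition VI.2 to $\varphi_1,\dots,\varphi_{\pi(M)}$.

Put $\kappa=k^{-\gamma_{\rm comb}-\eta}$, so that $\kappa F\in\mathcal C$. For large $P$, its approximant $g=\sum_{i\in I}c_i\varphi_i$ has error at most $CM^{-\gamma}\le\kappa/2$. Consequently,

$$\frac\kappa2\le|\langle g,F\rangle|\le\sqrt M\,\|c\|_2\cdot2k^{\eta-1/2}\le2C\kappa\,k^{\vartheta(a+1/2)+\eta-1/2}.$$

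The last exponent is negative, which is a contradiction.

Now let $\mathcal D$ be a Bessel sequence, with no restriction on the search depth. The range of $E$ has dimension $k^2$, so $\sum_i\|E^*\varphi_i\|_2^2=\mathcal O(k^2)$. Only $\mathcal O(k^3)$ elements can satisfy $\|E^*\varphi_i\|_2>k^{-1/2}$. Apply Proposition VI.2 to these. The remaining elements obey the correlation bound automatically, and the same contradiction follows. This proves part 2.

For part 3, listing the indices and rounding the coefficients encodes a stable $M$-term approximant with $\mathcal O(M\log M)$ bits, without changing the order of its error. Hence $\gamma_0(\mathcal C,\mathcal D)\le\gamma^*(\mathcal C)=\gamma_{\rm net}$. Part 2 and Theorem V.1 complete the proof. ∎

**Remark VI.3.** Part 2 also covers absolute coefficient bounds. Suppose that $\|\varphi_i\|_2\le1$ and that the rate $\gamma$ is achieved with $|c_i|\le CM^A$ under any polynomial search depth. Approximate by zero whenever $\|f\|_2\le M^{-\gamma}$. Definition II.1 then applies with $a=A+\frac12+\gamma$, and $\gamma\le\gamma^*(\mathcal C)$ by the encoding argument just given. For the class (1), where $\gamma^*(\mathcal C)\le3/4$, this yields $\gamma\le(2A+4)/d$.

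We finish with two simpler bounds that allow arbitrary coefficients. The first is the standard dimension argument for linear widths, and for $s=0$ it gives part 4 of Theorem II.2. The second covers Gabor systems and inhomogeneous wavelet systems with arbitrary compactly supported generators.

**Proposition VI.4.** *Let $\mathcal D$ be any dictionary, and allow arbitrary coefficients.*

1. *Under search depth $\mathcal O(M^A)$, the $M$-term rate of $\mathcal C$ is at most $As/d$.*
2. *If the supports of the $\varphi_i$ have uniformly bounded diameter, the unconstrained $M$-term rate of $\mathcal C$ is at most $\max\{s,t\}/d$.*

*Proof.* For the first claim, consider the $m^d$ orthonormal functions $\phi(\cdot-z)$ with $z\in\{0,\dots,m-1\}^d$. By Lemma IV.1, they belong to $\mathcal C$ after multiplication by $c/w_s(m)$. Choose $m^d$ of order $M^A$ and at least twice the search depth. Then one of these functions has distance at least $2^{-1/2}$ from the span of all searchable elements. The error is therefore at least $M^{-A\sigma-o(1)}$.

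For the second claim, let $u$ be the normalized indicator of $\{0,m,\dots,(m-1)m\}^d$. Then $\|u\|_p=m^{d\alpha}$ and $\|\hat u\|_1\lesssim m^{-d/2}\log^dm$, so $\|\hat u\|_q\le m^{-d\beta+o(1)}$. By Lemma IV.1, $\kappa E_{m^2,m}u\in\mathcal C$ for some $\kappa=m^{-\max\{s,t\}-o(1)}$. This function consists of $m^d$ equal bumps at unit spacing, and each dictionary element meets only boundedly many of them. Hence $cm^d$ terms leave an error of at least $\kappa/\sqrt2$. ∎

For the class (1), a dictionary in the unit ball can thus attain the rate of networks only if its search polynomial has degree at least $(d+2)/4$ and its instability exponent $a$ is at least $(d-2)/8$. Whether such a dictionary exists is the open case mentioned in Section I. Ruling it out is a lower bound problem of the kind studied for static linear data structures [19].

## Appendix: Auxiliary neural network results

**Lemma A.1.** *Let $Z\ge2$, $J\in\mathbb N$, $a_j\in Q_Z$, and $|b_j|,|c|\le Z$. The function $c\prod_{j=1}^J\cos(\langle a_j,x\rangle+b_j)$ can be approximated to within $1/Z$, uniformly on $Q_Z$, by a network with $\mathcal B\le1$ whose depth and connectivity are polynomial in $J$ and $\log Z$.*

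*Proof.* We use three results from [1], all for networks of bounded width with weights bounded by $1$.

- Affine maps with entries at most $Z$ have depth $\mathcal O(\log Z)$ [1, Cor. A.2].
- The cosine is approximated to within $\delta$ on $[-D,D]$, $D\ge1$, in depth $\mathcal O(\log^2(1/\delta)+\log D)$ [1, Thm. III.8].
- Multiplication is approximated to within $\delta$ on $[-2,2]^2$ in depth $\mathcal O(\log(1/\delta))$ [1, Prop. III.3].

Take $D=dZ^2+Z$ and $\delta=1/(8JZ^2)$. Compute the cosines in parallel and multiply them one at a time. The errors of the partial products satisfy $e_{j+1}\le(1+\delta)e_j+2\delta$, so they stay below $4J\delta$. Multiplication by $c$ gives the claimed accuracy. The width is $\mathcal O(J)$, which gives the connectivity bound. ∎

The next lemma is a standard covering estimate; compare [1, Prop. VI.7, Lemma VI.8].

**Lemma A.2.** *Let $K,R\ge1$ and $\delta\in(0,1)$. The networks with $\mathcal M\le M$, $\mathcal L\le L$, and $\mathcal B\le K$ have a $\delta$-net in $L^\infty(Q_R)$ of log-cardinality at most $CML\log(2MLKR/\delta)$.*

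*Proof.* After deleting hidden neurons without outgoing edges, all hidden layers have width at most $M$. So there are at most $(2L(M+d+1))^{CM}$ choices for the depth and the positions of the nonzero weights. On $Q_R$, the values in layer $l$ are bounded by $R(MK)^l$.

Round each weight toward zero to a multiple of $\eta$. The error in layer $l$ satisfies $e_l\le MKe_{l-1}+\eta R(MK)^l$, so the output error is at most $L\eta R(MK)^L$. Take $\eta=\delta/(LR(MK)^L)$. Each pattern then admits at most $(2K/\eta+1)^M$ weight vectors, and the claim follows. ∎

## References

[1] D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei, "Deep neural network approximation theory," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:1901.02220.

[2] D. L. Donoho, "Unconditional bases are optimal bases for data compression and for statistical estimation," *Appl. Comput. Harmon. Anal.*, vol. 1, 1993.

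[3] D. L. Donoho, "Sparse components of images and optimal atomic decompositions," *Constr. Approx.*, vol. 17, 2001.

[4] H. Bölcskei, P. Grohs, G. Kutyniok, and P. Petersen, "Optimal approximation with sparsely connected deep neural networks," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[5] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," in *Proc. COLT*, 2018.

[6] J. W. Siegel, "Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces," *J. Mach. Learn. Res.*, vol. 24, 2023.

[7] T. Mao and J. Xu, "Do neural networks really beat the curse of dimensionality? A bit-complexity view," arXiv:2608.01357, 2026.

[8] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, "Nonlinear approximation and (deep) ReLU networks," *Constr. Approx.*, vol. 55, 2022.

[9] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, 2020.

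[10] D. Elbrächter and P. Petersen, "Compositional approximation can strictly outperform superpositional approximation," arXiv:2606.08727, 2026.

[11] M. G. Cowling and J. F. Price, "Bandwidth versus time concentration: the Heisenberg–Pauli–Weyl inequality," *SIAM J. Math. Anal.*, vol. 15, 1984.

[12] K. Gröchenig, "An uncertainty principle related to the Poisson summation formula," *Studia Math.*, vol. 121, 1996.

[13] Y. V. Galperin and K. Gröchenig, "Uncertainty principles as embeddings of modulation spaces," *J. Math. Anal. Appl.*, vol. 274, 2002.

[14] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[15] J. Bruck and R. Smolensky, "Polynomial threshold functions, AC⁰ functions, and spectral norms," *SIAM J. Comput.*, vol. 21, 1992.

[16] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

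[17] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[18] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[19] Z. Dvir, A. Golovnev, and O. Weinstein, "Static data structure lower bounds imply rigidity," in *Proc. STOC*, 2019.

[20] R. L. Pego, "Compactness in $L^2$ and the Fourier transform," *Proc. Amer. Math. Soc.*, vol. 95, 1985.
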